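# An asymptotically sharp, plant-independent gain bound for $H_\infty$ control with symmetric state and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state feedback for linear discrete-time systems whose states, controls and disturbances are confined to compact convex sets that are symmetric about the origin. Suppose that some controller meets the constraints for all disturbances in $\mathcal W$, with worst-case mean square output at most $\rho^2$. We prove that a static state feedback, started at the origin, then meets the same constraints and has $l_2$ gain at most $(20+\frac{4}{9\varepsilon})^{1/2}\rho/r$ on disturbances in $(1-\varepsilon)\mathcal W$, for all $\varepsilon\in(0,1)$ at once. Here $r$ is the inradius of $\mathcal W$. The factor multiplying $\rho/r$ depends neither on the system matrices nor on any dimension. No admissible linear terminal law and no concavity condition are required. In the worst case over plants, the bound is asymptotically exact as $\varepsilon\to0$, including the constant $4/9$. The proof combines an exact dual test for the constrained $H_\infty$ problem with a Poisson superposition of dual variables.

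*2020 Mathematics Subject Classification.* Primary: 93B36, 93B45; Secondary: 90C47, 60E15.

*Key words and phrases.* $H_\infty$ control, hard constraints, min-max optimization, robust control invariance, convex order.

## 1. Introduction

For an unconstrained linear system, a Riccati equation tells us which disturbance attenuation levels can be achieved. The theory for systems with hard constraints is less complete. Mayne et al. [11] characterized the solution of a constrained $H_\infty$ min-max problem by dynamic programming, and Goulart et al. [6] optimized over affine policies. Active set solvers were developed by Buerger et al. [4] and by Jiang et al. [7], who also treated higher-degree degeneracy caused by state constraints.

In these works, the $l_2$ gain is inherited from a terminal condition. A linear law with the desired gain must satisfy the constraints on a set that is invariant under every admissible disturbance (see Assumptions 2 and 3 in [7]). This excludes disturbances large enough to make nonlinear control necessary, and it leaves a basic question open: *if the constraints can be met at all, what gain can be achieved while meeting them?*

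For a linear closed loop, a bound on the peak output bounds the $l_2$ gain [3]. However, nonlinear controllers can achieve peak bounds that linear ones cannot [18], and the controllers obtained from invariant sets [1, 16] are nonlinear in general. A peak or mean square bound for a nonlinear loop says nothing about its gain, because one disturbance pulse may start an arbitrarily long transient.

Finite-gain results for saturated systems [10] and decay estimates based on contractive sets [2] have constants that depend on the plant. Computable lower bounds on the min-max cost are given in [20]. The closest dimension-free results that we know of concern a single stage, namely Nesterov's $\pi/2$ theorem [13] and the semidefinite containment bounds in [9].

In this paper, we answer the question for symmetric constraints by a bound that holds for every plant. There are three contributions.

First, we give a necessary and sufficient condition for the infinite-horizon constrained problem to be solvable (Theorem 3.3). It is a one-stage inequality for pairs of random costates.

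Second, let $\rho^2$ bound the worst-case average cost under the constraints. This is the cost per step of min-max control without a disturbance penalty, the formulation used in [15]. We prove that one static feedback meets the constraints for all disturbances in $\mathcal W$ and satisfies, from the origin,
$$\sum_k\|y_k\|^2\le\frac{\rho^2}{r^2}\sum_k\Big(20+\frac{4}{9(1-\|w_k\|_{\mathcal W})}\Big)\|w_k\|^2,$$
where $r$ is the inradius and $\|\cdot\|_{\mathcal W}$ the gauge of $\mathcal W$ (Theorem 3.6). One may always take $\rho$ to be the largest output that the constraints allow, so feasibility alone yields a gain. For example, disturbances in $0.9\mathcal W$ are attenuated with gain below $5\rho/r$. It follows that the optimal attenuation level and the optimal average cost bound each other, up to a margin in the disturbance set and its eccentricity (Corollary 3.7). For boxes, a diagonal weighting removes the eccentricity (Theorem 3.8).

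Finally, we show that the term $4/(9\varepsilon)$ cannot be improved (Theorem 4.2). For asymmetric state and input constraints, we find the exact worst-case factor by which the disturbance set must be reduced (Theorem 5.1).

Several tools are borrowed. The costates are the usual dual variables of multistage programming [14], and they are compared in the convex order [19]. Adding random translates with random signs goes back at least to Stein [17]. The use of Poisson sums to pass between first and second moments comes from Banach space theory [8].

Section 2 formulates the problem. Section 3 develops the dual test and proves the gain bound. Sharpness is established in Section 4, asymmetric constraints are treated in Section 5, and Section 6 concludes.

## 2. Problem formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cz_k,\qquad z_k\triangleq(x_k,u_k),\tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $w_k\in\mathbb R^{n_w}$. The constraint is $z_k\in\mathcal Z$, and the disturbance satisfies $w_k\in\mathcal W$. In [7], $\mathcal Z=\mathcal X\times\mathcal U$ and $\|y_k\|^2=\|x_k\|_Q^2+\|u_k\|_R^2$.

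**Assumption 1.** $\mathcal Z$ and $\mathcal W$ are compact, convex and symmetric about the origin, and they contain the origin in their interiors.

Let $\|\cdot\|$ be the Euclidean norm and $h_{\mathcal S}(v)\triangleq\max_{s\in\mathcal S}v^Ts$. Put
$$\|w\|_{\mathcal W}\triangleq\min\{\lambda\ge0:w\in\lambda\mathcal W\},\qquad \mathcal W_\varepsilon\triangleq(1-\varepsilon)\mathcal W.$$
Let $r$ be the radius of the largest centred ball in $\mathcal W$, and $\bar r$ that of the smallest centred ball containing it.

**Definition 2.1.** A *policy* consists of an initial state $x_0$ and arbitrary maps $u_k=\pi_k(w_0,\dots,w_{k-1})$. It is *$\mathcal W$-admissible* if $z_k\in\mathcal Z$ for all $k$ and all disturbance sequences in $\mathcal W$.

Every static or dynamic state feedback defines a policy.

**Assumption 2.** A $\mathcal W$-admissible policy exists.

This assumption is necessary for any robust design. It says that the set $\mathcal X_\infty$ of initial states of admissible policies, which is the maximal robust control invariant set, is non-empty.

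We compare two measures of performance. The optimal worst-case average cost is
$$\rho^*(\mathcal W)^2\triangleq\inf\ \limsup_{T\to\infty}\ \sup_{w_0,w_1,\ldots\in\mathcal W}\ \frac1T\sum_{k<T}\|y_k\|^2,\tag{2}$$
where the infimum is over $\mathcal W$-admissible policies. Under Assumption 2, $\rho^*(\mathcal W)\le\max_{z\in\mathcal Z}\|Cz\|$.

The optimal attenuation level $\gamma^*(\mathcal W)$ is the infimum of all $\gamma\ge0$ for which some $\mathcal W$-admissible policy and some finite $c_0$ satisfy
$$\sum_{k<T}\|y_k\|^2\le\gamma^2\sum_{k<T}\|w_k\|^2+c_0\tag{3}$$
for all $T$ and all disturbance sequences in $\mathcal W$.

Two standard facts will be used.

**(F1)** Let $\mathcal S$ be a compact convex subset of a Euclidean space, and let $\mathcal T$ be convex. If $F:\mathcal S\times\mathcal T\to\mathbb R$ is convex and lower semicontinuous (lsc) in its first argument and affine in its second, then $\min_{\mathcal S}\sup_{\mathcal T}F=\sup_{\mathcal T}\min_{\mathcal S}F$ [5].

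**(F2)** Minimization over a compact set commutes with the supremum of an upward directed family of lsc functions. This follows from the finite intersection property of their sublevel sets.

## 3. Solution procedure

Assumption 1 holds throughout this section.

### 3.1. Dynamic programming

Call $g:\mathcal W\to[0,\infty]$ a *supply* if it is even, vanishes at the origin and is finite on the interior of $\mathcal W$. The usual $H_\infty$ problem has $g(w)=\frac12\gamma^2\|w\|^2$.

Let $\ell(z)\triangleq\frac12\|Cz\|^2$ for $z\in\mathcal Z$, and $\ell(z)\triangleq\infty$ otherwise. Starting from $\hat J_0\equiv0$, define, for $N\ge1$,
$$J_N(x)\triangleq\min_u\{\ell(x,u)+\hat J_{N-1}(Ax+Bu)\},\tag{4a}$$
$$\hat J_N(\hat x)\triangleq\sup_{w:\,g(w)<\infty}\{J_N(\hat x+Dw)-g(w)\}.\tag{4b}$$
This is the min-max recursion of [11, 7], with a general supply and without terminal ingredients.

By induction, these functions are non-negative, convex, lsc and non-decreasing in $N$. For $N\ge1$, they are infinite outside the projection of $\mathcal Z$ onto the state space. By (F2), their limits $J_\infty$ and $\hat J_\infty$ also satisfy (4). Backward induction shows that every $\mathcal W$-admissible policy obeys
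$$J_N(x_0)\le\sup_{g(w_k)<\infty}\Big\{\sum_{k<N}\ell(z_k)-\sum_{k<N-1}g(w_k)\Big\}.\tag{5}$$

**Lemma 3.1.** *Let $\mathcal X_g$ be the closure of $\{x:J_\infty(x)<\infty\}$. There is a map $\mu:\mathcal X_g\to\mathbb R^{n_u}$ such that, for every $x_0\in\mathcal X_g$, the feedback $u_k=\mu(x_k)$ is $\mathcal W$-admissible and satisfies*
$$\tfrac12\sum_{k<T}\|y_k\|^2\le\sum_{k<T}g(w_k)+J_\infty(x_0)\quad\text{for all }T.\tag{6}$$

*Proof.* If $J_\infty(x)<\infty$, let $\mu(x)$ be a minimizer in (4a) with $N=\infty$. Then
$$\ell(x,\mu(x))+J_\infty(Ax+B\mu(x)+Dw)\le J_\infty(x)+g(w).\tag{7}$$
Since $g$ is finite on a dense subset of $\mathcal W$, we obtain
$$(x,\mu(x))\in\mathcal Z,\qquad Ax+B\mu(x)+D\mathcal W\subseteq\mathcal X_g.$$
For any other $x\in\mathcal X_g$, take $x^j\to x$ with $J_\infty(x^j)<\infty$, and let $\mu(x)$ be a limit point of $\mu(x^j)$. Both inclusions pass to the limit, which proves admissibility. If the right side of (6) is finite, then (6) follows by summing (7). $\square$

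### 3.2. A dual test

Define the finite, even, non-negative convex functions
$$\ell^*(\zeta)\triangleq\max_{z\in\mathcal Z}\{\zeta^Tz-\ell(z)\},\qquad g^*(d)\triangleq\sup_{w\in\mathcal W}\{d^Tw-g(w)\}.$$
For $p,q\in\mathbb R^{n_x}$, put $\zeta(p,q)\triangleq(p-A^Tq,\,-B^Tq)$. For $z=(x,u)$, we then have
$$p^Tx=\zeta(p,q)^Tz+q^T(Ax+Bu).\tag{8}$$

**Definition 3.2.** A pair $(p,q)$ of integrable random vectors in $\mathbb R^{n_x}$ is a *test pair* if $\mathbb E\varphi(q)\le\mathbb E\varphi(p)$ for every convex Lipschitz function $\varphi$. It is *simple* if it takes finitely many values and has the same law as $(-p,-q)$.

**Theorem 3.3.** *Let $g$ be a supply.*

*1) If $\liminf_N J_N(x_0)/N\le\beta<\infty$ for some $x_0$, then every test pair satisfies*
$$\mathbb E\,g^*(D^Tp)\le\mathbb E\,\ell^*(\zeta(p,q))+\beta.\tag{9}$$

*2) $J_\infty(0)=0$ if and only if (9) holds with $\beta=0$ for every simple test pair.*

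*Proof.* 1) By monotonicity, every $J_N(x_0)$ is finite. Also, $\inf\hat J_N\le J_{N+1}(x_0)$. Thus, for $N\ge1$, the function $\hat J_N$ has a non-empty bounded domain, and
$$\varphi_N(p)\triangleq\sup_{\hat x}\{p^T\hat x-\hat J_N(\hat x)\}$$
is convex and Lipschitz.

Take $\hat x$ and $w$ with $\hat J_{N+1}(\hat x)$ and $g(w)$ finite. Put $x=\hat x+Dw$, and let $u$ attain $J_{N+1}(x)$. Then
$$\hat J_{N+1}(\hat x)+g(w)\ge\ell(x,u)+\hat J_N(Ax+Bu).$$
Subtracting this from (8) and taking the supremum over $\hat x$ and $w$ gives
$$\varphi_{N+1}(p)+g^*(D^Tp)\le\ell^*(\zeta(p,q))+\varphi_N(q).$$
Take expectations, use $\mathbb E\varphi_N(q)\le\mathbb E\varphi_N(p)$, and sum over $N=1,\dots,M-1$. With $\Delta\triangleq\mathbb E g^*(D^Tp)-\mathbb E\ell^*(\zeta(p,q))$, we get
$$(M-1)\Delta\le\mathbb E\varphi_1(p)-\mathbb E\varphi_M(p)\le\mathbb E\varphi_1(p)+\mathbb E\|p\|\max_{z\in\mathcal Z}\|z\|+J_{M+1}(x_0).$$
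Dividing by $M$ and taking the lower limit proves (9).

2) Necessity follows from 1). For sufficiency, suppose that $J_\infty(0)>0$. Choosing $u=0$ in (4a) shows that $\hat J_N(0)>0$ for some $N$. By (F2) and induction, this remains true when the supremum in (4b) is restricted to a suitable finite set $\mathcal F\ni0$ on which $g$ is finite.

Consider scenarios $\omega=(\omega_0,\dots,\omega_{N-1})\in\mathcal F^N$ and variables $z_t=z_t(\omega_0,\dots,\omega_t)\in\mathcal Z$ for $0\le t<N$. These variables form a compact convex set. With $z_{-1}=0$, define the residuals
$$\xi_t\triangleq Ax_{t-1}+Bu_{t-1}+D\omega_t-x_t.$$
If all residuals vanish, then backward induction, as in (5), gives
$$\max_\omega\sum_t\big(\ell(z_t)-g(\omega_t)\big)>0.$$

Write this maximum as a supremum over strictly positive probability vectors on $\mathcal F^N$, and attach a free multiplier to each residual. The resulting Lagrangian is convex and continuous in $z$, and affine in the probabilities and multipliers. By (F1), its minimum over $z$ is positive for some probabilities and multipliers. Divide each multiplier by the probability of its node $(\omega_0,\dots,\omega_t)$, and call the result $p_t$. Then
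$$\min_z\ \mathbb E\sum_t\big(\ell(z_t)-g(\omega_t)+p_t^T\xi_t\big)>0.$$

Set $p_N=0$ and $q_t\triangleq\mathbb E[p_{t+1}\mid\omega_0,\dots,\omega_t]$. By (8), the expectation above equals
$$\mathbb E\sum_t\big(\ell(z_t)-\zeta(p_t,q_t)^Tz_t+p_t^TD\omega_t-g(\omega_t)\big).$$
Minimizing at each node yields
$$\sum_t\mathbb E\,g^*(D^Tp_t)>\sum_t\mathbb E\,\ell^*(\zeta(p_t,q_t)).\tag{10}$$

Let $\tau$ be uniform on $\{0,\dots,N-1\}$ and let $\sigma$ be a uniform sign, with $\tau,\sigma,\omega$ independent. Put $(p,q)=\sigma(p_\tau,q_\tau)$. For convex $\varphi$, Jensen's inequality gives
$$\mathbb E\varphi(\sigma q_t)\le\mathbb E\varphi(\sigma p_{t+1})\quad(t<N-1),\qquad \mathbb E\varphi(\sigma q_{N-1})=\varphi(0)\le\mathbb E\varphi(\sigma p_0).$$
Summing shows that $(p,q)$ is a simple test pair. By (10) and evenness, it violates (9) with $\beta=0$. $\square$

### 3.3. Poisson superposition

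A pair that rules out a given gain may represent weak or infrequent disturbances. By adding independent copies, we will turn it into a pair that rules out a given average cost.

Fix $s>0$. Let $M$ be a Poisson variable with mean $4s/3$, and let $\theta_1,\theta_2,\dots$ be uniform on $[0,3/2]$. For a random vector $v$, define
$$S_s(v)\triangleq\sum_{i=1}^M\theta_iv_i,$$
where the $v_i$ are copies of $v$, and all of $M,\theta_i,v_i$ are independent. The parameters are chosen so that
$$\mathbb EM\,\mathbb E\theta_1=\mathbb EM\,\mathbb E\theta_1^2=s,\qquad \mathbb EM\,\mathbb E\theta_1^4=\tfrac{27}{20}s.\tag{11}$$

**Lemma 3.4.** *If $(p,q)$ is a simple test pair, then $(\bar p,\bar q)\triangleq S_s(p,q)$ is a test pair, and*
$$\mathbb E\,\ell^*(\zeta(\bar p,\bar q))\le s\,\mathbb E\,\ell^*(\zeta(p,q)).$$

*Proof.* Condition on $M$ and the $\theta_i$, and replace $q_i$ by $p_i$ in $\mathbb E\varphi(\sum_i\theta_iq_i)$, one index at a time. The other summands are independent of $(p_i,q_i)$, so no replacement decreases the expectation. This proves the first claim.

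For all $\zeta$ and $\eta$, the inequality $\frac12\|Cz\|^2\ge\eta^TCz-\frac12\|\eta\|^2$ gives
$$\ell^*(\zeta)\le h_{\mathcal Z}(\zeta-C^T\eta)+\tfrac12\|\eta\|^2.\tag{12}$$
Let $z^*$ attain $\ell^*(\zeta)$, and put $\eta(\zeta)=Cz^*$. By the first-order optimality condition, $z^*$ maximizes $(\zeta-C^T\eta(\zeta))^Tz$ on $\mathcal Z$. Hence (12) is an equality at $\eta(\zeta)$. By strict convexity of the squared norm, $\eta(\zeta)$ is unique, and it is therefore odd in $\zeta$.

Let $\zeta_i=\zeta(p_i,q_i)$ and $\eta_i=\eta(\zeta_i)$. From (12) and the subadditivity of $h_{\mathcal Z}$,
$$\ell^*(\zeta(\bar p,\bar q))\le\sum_i\theta_ih_{\mathcal Z}(\zeta_i-C^T\eta_i)+\tfrac12\Big\|\sum_i\theta_i\eta_i\Big\|^2.$$
The $\eta_i$ are independent with mean zero. Taking expectations and using (11) completes the proof. $\square$

We next bound the left side of (9) from below. Let
$$\Gamma(\varepsilon)\triangleq20+\frac4{9\varepsilon},\qquad\Gamma(0)\triangleq\infty,\qquad g_0(w)\triangleq\tfrac12\Gamma(1-\|w\|_{\mathcal W})\|w\|^2.\tag{13}$$
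Write $h=h_{\mathcal W}$ and $\kappa=2\sqrt2/3$. Call a vector $d$ *large* if $h(d)>8$, and *small* otherwise. Define
$$\chi(d)\triangleq\begin{cases}\kappa\sqrt{h(d)},&d\text{ large},\\ \|d\|^2/24,&d\text{ small}.\end{cases}$$

**Lemma 3.5.** *Suppose that $r=1$. Let $d$ be a symmetric random vector with finitely many values, and let $s\,\mathbb E\chi(d)=1$. Then*
$$\mathbb E\,h(S_s(d))\ge s\,\mathbb E\,g_0^*(d)+\tfrac12.$$

*Proof.* Since $r=1$, we have $\|d\|\le h(d)$ and $\|w\|_{\mathcal W}\le\|w\|$. Put
$$H=\mathbb E[h(d);\text{large}],\qquad a=\mathbb E[\sqrt{h(d)};\text{large}],\qquad V=\mathbb E[\|d\|^2;\text{small}].$$
The hypothesis reads $s(\kappa a+V/24)=1$. In particular, $s\kappa a\le1$ and $sV\le24$.

Let $Y$ be the maximum of $\theta_ih(d_i)$ over the large $d_i$, with $Y=0$ if there are none. Let $S'$ be the sum of the terms with small $d_i$. By Poisson thinning, $S'$ is independent of the large terms. If a large term is present, we average over the signs of all terms, and Jensen's inequality bounds this average of $h(S_s(d))$ below by $Y$. Otherwise, $S_s(d)=S'$. Thus
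$$\mathbb E\,h(S_s(d))\ge\mathbb EY+\mathbb P(\text{no large term})\,\mathbb E\|S'\|.\tag{14}$$

*Large terms.* The number of large terms with $\theta_ih(d_i)>b$ is Poisson with mean
$$n(b)=\tfrac{4s}3\,\mathbb E\Big[\Big(1-\frac{2b}{3h(d)}\Big)_+;\text{large}\Big].$$
We have $\int_0^\infty n=sH$, and Minkowski's inequality gives $(\int_0^\infty n^2)^{1/2}\le s\kappa a$. Since $1-e^{-n}\ge n-n^2/2$,
$$\mathbb EY=\int_0^\infty(1-e^{-n(b)})\,db\ge sH-\tfrac12(s\kappa a)^2\ge s\big(H-\tfrac12\kappa a\big).$$
The mean number of large terms is at most $\frac{4s}{3}\cdot\frac a{\sqrt8}\le\frac12$. Hence the probability in (14) is at least $e^{-1/2}$.

*Small terms.* By (11) and symmetry, $\mathbb E\|S'\|^2=sV$ and
$$\mathbb E\|S'\|^4\le3(sV)^2+\tfrac{27}{20}\cdot64\,sV\le169\,sV.$$
Hölder's inequality, $(\mathbb E\|S'\|^2)^3\le(\mathbb E\|S'\|)^2\,\mathbb E\|S'\|^4$, now gives $\mathbb E\|S'\|\ge sV/13$.

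Since $e^{-1/2}/13>1/40+1/48$, inequality (14) yields
$$\mathbb E\,h(S_s(d))\ge s\Big(H-\kappa a+\frac V{40}\Big)+\frac s2\Big(\kappa a+\frac V{24}\Big)=s\,\mathbb E\psi(d)+\frac12,$$
where $\psi(d)=h(d)-\kappa\sqrt{h(d)}$ for large $d$, and $\psi(d)=\|d\|^2/40$ for small $d$.

*Comparison with $g_0^*$.* It remains to check that $d^Tw-\psi(d)\le g_0(w)$ whenever $\nu\triangleq\|w\|_{\mathcal W}<1$. For small $d$, the left side is at most $10\|w\|^2$. For large $d$, it is at most $\kappa\sqrt{h(d)}-(1-\nu)h(d)$, which is negative if $\nu\le\frac12$. If $\nu>\frac12$, it is at most
$$\frac{\kappa^2}{4(1-\nu)}=\frac{2\nu^2}{9(1-\nu)}+\frac{2(1+\nu)}9\le\frac{2\|w\|^2}{9(1-\nu)}+10\|w\|^2=g_0(w).\qquad\square$$

### 3.4. The gain bound

We can now prove the main result.

**Theorem 3.6.** *Let Assumptions 1 and 2 hold, and let $\rho>0$ satisfy $\rho\ge\rho^*(\mathcal W)$. For the supply $g=(\rho/r)^2g_0$, the limit of (4) satisfies $J_\infty(0)=0$. Consequently, the static feedback of Lemma 3.1, started at $x_0=0$, is $\mathcal W$-admissible and satisfies*
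$$\sum_{k<T}\|y_k\|^2\le\frac{\rho^2}{r^2}\sum_{k<T}\Big(20+\frac4{9(1-\|w_k\|_{\mathcal W})}\Big)\|w_k\|^2\quad\text{for all }T.\tag{15}$$

*Proof.* By rescaling $y$ and $w$, we may assume that $\rho=r=1$. Apply (5) and Theorem 3.3 1) to the zero supply, whose conjugate is $h_{\mathcal W}$. Taking the infimum over admissible policies, we find that every test pair $(\bar p,\bar q)$ satisfies
$$\mathbb E\,h_{\mathcal W}(D^T\bar p)\le\mathbb E\,\ell^*(\zeta(\bar p,\bar q))+\tfrac12.\tag{16}$$

Let $(p,q)$ be a simple test pair, and put $d=D^Tp$. If $d=0$ almost surely, then (9) holds for $g_0$ with $\beta=0$, because $\ell^*\ge0$. Otherwise, take $s=1/\mathbb E\chi(d)$ and $(\bar p,\bar q)=S_s(p,q)$. Lemma 3.5, (16) and Lemma 3.4 give
$$s\,\mathbb E\,g_0^*(d)+\tfrac12\le\mathbb E\,h_{\mathcal W}(D^T\bar p)\le s\,\mathbb E\,\ell^*(\zeta(p,q))+\tfrac12.$$
Thus (9) again holds with $\beta=0$. Theorem 3.3 2) and Lemma 3.1 complete the proof. $\square$

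For the usual quadratic supply, we obtain the following.

**Corollary 3.7.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. Then*
$$\frac{\rho^*(\mathcal W_\varepsilon)}{(1-\varepsilon)\bar r}\ \le\ \gamma^*(\mathcal W_\varepsilon)\ \le\ \sqrt{\Gamma(\varepsilon)}\,\frac{\rho^*(\mathcal W)}r.\tag{17}$$
*Suppose also that $(A,B)$ is stabilizable and that $\gamma$ exceeds the right side of (17). Consider (4) with disturbance set $\mathcal W_\varepsilon$ and supply $\frac12\gamma^2\|w\|^2$. Its limit $J_\infty$ vanishes at the origin and is bounded on $(1-\varepsilon)\mathcal X_\infty$. From every state in this set, the feedback of Lemma 3.1 is $\mathcal W_\varepsilon$-admissible and satisfies (3) with $c_0=2J_\infty(x_0)$.*

*Proof.* Dividing (3) by $T$ gives the lower bound in (17). The upper bound and $J_\infty(0)=0$ follow from (15) and (5). Here we use that $y_0,\dots,y_{N-1}$ do not depend on $w_{N-1}$, which may therefore be set to zero.

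Choose $\lambda\in(1-\varepsilon,1)$ and $\rho>\rho^*(\mathcal W)$ such that
$$(\rho/r)^2\,\Gamma\big(1-(1-\varepsilon)/\lambda\big)\le\gamma^2.$$
Apply the feedback of Theorem 3.6 to the disturbance $w/\lambda$, and multiply the trajectory by $\lambda$. For disturbances in $\mathcal W_\varepsilon$, this gives a trajectory $z^1$ in $\lambda\mathcal Z$ that satisfies (3) with $c_0=0$. For $x_0\in(1-\varepsilon)\mathcal X_\infty$, scaling an admissible policy gives a trajectory $z^0$ in $(1-\varepsilon)\mathcal Z$ that starts at $x_0$.

Choose $K$ such that $A+BK$ is Schur stable. For an integer $T_0$, let $a_k=\min\{k/T_0,1\}$, and define
$$e_0=0,\qquad e_{k+1}=(A+BK)e_k-(a_{k+1}-a_k)(x^1_{k+1}-x^0_{k+1}).$$
Then
$$z_k=(1-a_k)z_k^0+a_kz^1_k+(e_k,Ke_k)$$
is a trajectory of (1) from $x_0$, generated by a policy. Uniformly in $x_0$ and $w$, we have $\|e_k\|=O(1/T_0)$, and $e_k$ decays exponentially after time $T_0$. For large $T_0$, the policy is therefore admissible and $\sum_k\|z_k-z_k^1\|$ is uniformly bounded. Since $\mathcal Z$ is compact, (5) bounds $J_N(x_0)$ uniformly in $N$ and $x_0$. Lemma 3.1 gives the last assertion. $\square$

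**Remark 1.** The last assertion has the same form as Theorem 3.10 of [7], but it requires neither a terminal linear law nor concavity in the disturbance. The bias $J_\infty(x_0)$ does depend on the plant. We make no claim that the feedback is continuous or cheap to compute.

For a ball, and in particular for a scalar disturbance, $r=\bar r$ in (17). For a cube, $\bar r/r=\sqrt{n_w}$. This factor disappears if the disturbance channels may be weighted. Let $\gamma_{\rm d}^*$ be defined as $\gamma^*$, but with $\|w\|^2$ in (3) replaced by $\sum_i\alpha_i(w^{(i)})^2$, and with the infimum also taken over $\alpha_i\ge0$ with $\sum_i\alpha_i=1$.

**Theorem 3.8.** *Let Assumptions 1 and 2 hold with $\mathcal W=[-1,1]^{n_w}$. Then, for $0<\varepsilon<1$,*
$$\frac{\rho^*(\mathcal W_\varepsilon)}{1-\varepsilon}\le\gamma_{\rm d}^*(\mathcal W_\varepsilon)\le\sqrt{\Gamma(\varepsilon)}\,\rho^*(\mathcal W).$$

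*Proof.* The lower bound follows as before. For the upper bound, take any $\rho>\rho^*(\mathcal W)$ and rescale so that $\rho=1$. Then (16) holds. In this proof, $g_0$ and $\chi$ denote the scalar functions associated with $[-1,1]$. Let $g_\alpha(w)=\sum_i\alpha_ig_0(w^{(i)})$ on the open cube, and $g_\alpha=\infty$ on its boundary.

Fix a simple test pair, and put $d=D^Tp$. We claim that
$$\min_\alpha\ \big\{\mathbb E\,g_\alpha^*(d)-\mathbb E\,\ell^*(\zeta(p,q))\big\}\le0.\tag{18}$$
This is clear if $d=0$ almost surely. Otherwise, set $\alpha_i=0$ for the coordinates that vanish almost surely.

The scalar function $\chi$ is continuous, since both of its expressions equal $8/3$ at $8$. It increases strictly from $0$ to $\infty$ on $[0,\infty)$. For each remaining coordinate, the equation $s\,\mathbb E\chi(d^{(i)}/\alpha_i)=1$ therefore defines a continuous function $\alpha_i(s)$ that increases from $0$ to $\infty$. Choose $s$ with $\sum_i\alpha_i(s)=1$.

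Apply Lemma 3.5 to $d^{(i)}/\alpha_i$, multiply by $\alpha_i$, and sum over $i$. This gives
$$\mathbb E\,h_{\mathcal W}(S_s(d))\ge s\,\mathbb E\,g_\alpha^*(d)+\tfrac12.$$
Together with (16) and Lemma 3.4, this proves (18).

The expression in (18) is convex and lsc in $\alpha$, and affine in the law of the pair. The laws of simple test pairs form a convex set. By (F1), a single $\alpha$ serves all simple test pairs. The result follows from Theorem 3.3 2) and Lemma 3.1, applied to $g_\alpha$. $\square$

## 4. Sharpness of the gain bound

We construct a plant in which a sparse disturbance pattern forces a long control effort. Shifted copies of the pattern conflict with one another, so this effort cannot be demanded often, and the average cost stays small.

For small $\varepsilon>0$, set
$$\delta=\varepsilon^2,\quad\eta=3\varepsilon,\quad\eta'=\eta+2\delta,\quad L=\lceil\varepsilon^{-1/2}\rceil,\quad K=\Big\lceil\frac{3\eta(L+1)}\delta\Big\rceil,\quad b=\frac{\delta(1-\delta K)}{L+1}.$$
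Then $\delta K\to0$ as $\varepsilon\to0$. We take $\varepsilon$ so small that $b>0$ and $K>2\eta'/b$. For a finitely supported sequence $v$ on $\mathbb Z$, put $n_v(a)\triangleq\#\{t:|v_t|>a\}$.

**Lemma 4.1.** *There are an integer $m$ and a sequence $c_0,\dots,c_{m-1}\in\{-1,0,1\}$, extended by zero, with the following properties. First, $|\,\|c\|_1-\delta m|\le\delta^2m$. Second,*
$$\frac{\|v*c\|_1}{\delta m}\le(1+2\delta)\|v\|_1-\frac b2\int_0^\infty n_v(a)^2\,da\tag{19}$$
*for every $v$ with at most $K$ non-zero entries, all within $Lm$ consecutive positions.*

*Proof.* Choose the $c_i$ independently, equal to each of $\pm1$ with probability $\delta/2$, and zero otherwise. By translation and homogeneity, we may assume that $v$ is supported in $\{1,\dots,Lm\}$ and that $\|v\|_1=1$.

Let $I_j=\{t:v_t\ne0,\ 0\le j-t<m\}$ and $n_j(a)=\#\{t\in I_j:|v_t|>a\}$. We always have
$$|(v*c)_j|\le\sum_{t\in I_j}|v_t||c_{j-t}|.$$
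Suppose that exactly two of these terms are non-zero, with indices $t$ and $t'$. Averaging over their signs improves the bound by $\min\{|v_t|,|v_{t'}|\}$. For a given pair, this event has probability at least $\delta^2(1-\delta K)$. The sum of these minima over all pairs is $\frac12\int_0^\infty n_j(n_j-1)$. Hence
$$\mathbb E|(v*c)_j|\le\Big(\delta+\frac{\delta^2}2\Big)\sum_{t\in I_j}|v_t|-\frac{\delta^2(1-\delta K)}2\int_0^\infty n_j^2.$$

Each $t$ in the support of $v$ lies in $m$ of the sets $I_j$, and at most $(L+1)m$ of these sets are non-empty. By the Cauchy–Schwarz inequality, $\sum_jn_j^2\ge m\,n_v^2/(L+1)$. Therefore
$$\frac{\mathbb E\|v*c\|_1}{\delta m}\le1+\frac\delta2-\frac b2\int_0^\infty n_v^2.\tag{20}$$

We now use the bounded differences inequality [12]: if a function of $m$ independent variables changes by at most $2$ when one variable changes, then it exceeds its mean by $a$ with probability at most $e^{-a^2/(2m)}$. This applies to $\|v*c\|_1$, and we take $a=\delta^2m/2$.

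The vectors $v$ under consideration have an $l_1$ net of mesh $\delta^2/2$ whose size is polynomial in $m$, for fixed $\varepsilon$. Both $\|v*c\|_1$ and its mean are $m$-Lipschitz in $v$. By a union bound, with probability tending to one as $m\to\infty$,
$$\|v*c\|_1\le\mathbb E\|v*c\|_1+\tfrac32\delta^2m$$
for all these $v$. Together with (20), this proves (19). The estimate of $\|c\|_1$ also holds with probability tending to one, by the law of large numbers. $\square$

**Theorem 4.2.** *For every sufficiently small $\varepsilon>0$, there is a system (1) satisfying Assumptions 1 and 2 for which*
$$\gamma^*(\mathcal W_\varepsilon)\ge\frac{2/3-o(1)}{\sqrt\varepsilon}\,\max_{z\in\mathcal Z}\|Cz\|\ge\frac{2/3-o(1)}{\sqrt\varepsilon}\,\rho^*(\mathcal W)>0.$$
*It has $\mathcal W=[-1,1]$, nilpotent $A$, output $y=u$, and $\mathcal Z=\mathcal X\times\mathcal U$ with polytopes $\mathcal X$ and $\mathcal U$. Consequently, taking the supremum over all systems that satisfy Assumptions 1 and 2 and have $\rho^*(\mathcal W)>0$,*
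$$\sup\frac{r\,\gamma^*(\mathcal W_\varepsilon)}{\rho^*(\mathcal W)}=\frac{2/3+o(1)}{\sqrt\varepsilon}\qquad(\varepsilon\to0).$$

*Proof.* Take $m$ and $c$ from Lemma 4.1. Let $T=Lm$ and $u_k\in\mathbb R^T$. Define
$$f_t=\frac1{\delta m}\sum_{i=0}^{m-1}c_iw_{t-T-m+i},\qquad \xi_t=f_t+\frac1T\sum_{j=1}^Tu^{(j)}_{t-j}.$$
The state stores the last $T+m$ disturbances and the last $T$ controls, so $\xi_t$ is a linear function of $x_t$.

Put $R_0^2=\eta'^3/(3b)$. Let $\mathcal U$ be a symmetric polytope between the balls of radii $R_0$ and $(1+\varepsilon)R_0$. Let $\mathcal X$ be defined by $|\xi_t|\le1-\eta$ and by symmetric bounds on the stored values that are too large ever to be active.

*Feasibility.* Start at $x_0=0$, and set
$$e_t=\operatorname{sign}(f_t)\,\big(|f_t|-(1-\eta)\big)_+,\qquad u_k^{(j)}=-e_{k+j}.$$
This is a policy, because $f_{k+1},\dots,f_{k+T}$ depend only on disturbances up to time $k-1$. Since $e_t=0$ for $t\le T$, we have $\xi_t=f_t-e_t$ for all $t$. Thus $|\xi_t|\le1-\eta$.

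It remains to show that $\|u_k\|\le R_0$. Since $|w_t|\le1$, every finitely supported $v$ satisfies
$$\sum_tv_tf_t\le\|v*c\|_1/(\delta m).\tag{21}$$
Suppose that $K$ of the numbers $e_{k+1},\dots,e_{k+T}$ are non-zero. Let $v_t=\operatorname{sign}(f_t)$ at these $K$ positions, and zero elsewhere. Then (19) and (21) give $(1-\eta)K\le(1+2\delta)K-bK^2/2$, which contradicts $K>2\eta'/b$.

We may therefore apply (19) and (21) to the restriction $v$ of $e$ to $\{k+1,\dots,k+T\}$. Since $\sum_tv_tf_t=(1-\eta)\|v\|_1+\|v\|^2$, we obtain
$$\|v\|^2\le\eta'\|v\|_1-\frac b2\int_0^\infty n_v^2.$$
Now $\|v\|_1=\int_0^\infty n_v(a)\,da$ and $\|v\|^2=\int_0^\infty2a\,n_v(a)\,da$. Doubling the last inequality and subtracting $\|v\|^2$ gives
$$\|u_k\|^2=\|v\|^2\le\int_0^\infty\big(2(\eta'-a)n_v-b\,n_v^2\big)\,da\le\int_0^{\eta'}\frac{(\eta'-a)^2}b\,da=R_0^2.$$
Thus Assumption 2 holds, and
$$\max_{z\in\mathcal Z}\|Cz\|^2=(1+o(1))\,9\varepsilon^3L/\delta.\tag{22}$$

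*Gain.* Take any $\mathcal W_\varepsilon$-admissible policy. In each period of $T+m$ steps, apply the disturbance pattern $(1-\varepsilon)c$, followed by zeros. Each pattern has energy at most $(1+\delta)\delta m$, and it produces a time $t$ with $f_t\ge(1-\varepsilon)(1-\delta)$. The state constraint then forces
$$\Big|\frac1T\sum_ju^{(j)}_{t-j}\Big|\ge2\varepsilon-\delta,\qquad\text{and hence}\qquad\sum_j\big(u_{t-j}^{(j)}\big)^2\ge T(2\varepsilon-\delta)^2.$$
Different times $t$ involve different control entries. Letting the number of periods grow in (3), we find
$$\gamma^*(\mathcal W_\varepsilon)^2\ge\frac{L(2\varepsilon-\delta)^2}{(1+\delta)\delta}=(1-o(1))\,4\varepsilon^2L/\delta.$$
The ratio of this bound to (22) is $(4/9-o(1))/\varepsilon$. The positivity of $\rho^*(\mathcal W)$ and the matching upper bound follow from (17). $\square$

**Remark 2.** For small $\varepsilon$, these plants have no linear time-invariant controller that is admissible from the origin, even for $\mathcal W_\varepsilon$. Testing such a controller with sinusoids would bound its gain by $\sqrt2\max_{\mathcal Z}\|Cz\|/(1-\varepsilon)$, contrary to Theorem 4.2. Hence Theorem 3.6 covers systems for which no linear terminal law exists.

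## 5. Asymmetric constraints

The sets $\mathcal X$ and $\mathcal U$ in [7] need not be symmetric. The worst-case effect of their asymmetry can be determined exactly.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, except that the symmetry of $\mathcal Z$ is replaced by $-\mathcal Z\subseteq\vartheta\mathcal Z$ for some $\vartheta>1$. Put $\lambda_0=2/(1+\vartheta)$. Then, for $0<\varepsilon<1$,*
$$\gamma^*(\lambda_0\mathcal W_\varepsilon)\le\sqrt{\Gamma(\varepsilon)}\,\rho^*(\mathcal W)/r.$$
*For each $\vartheta>1$, there is such a system with $\gamma^*(\lambda\mathcal W)=\infty$ for all $\lambda\in(\lambda_0,1]$.*

*Proof.* Let $z(w)$ be the trajectory of an admissible policy. Then $\frac12(z(w)-z(-w))$ is the trajectory of another policy under the disturbance $w$. It lies in the symmetric set $\mathcal Z_s=\frac12(\mathcal Z-\mathcal Z)$, and by convexity its worst-case average cost is no larger. Moreover, $\lambda_0\mathcal Z_s\subseteq\mathcal Z$. Applying (17) to the sets $\lambda_0\mathcal Z_s$ and $\lambda_0\mathcal W$ proves the bound.

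For the second claim, take
$$x_{k+1}=u_k+w_k,\qquad y_k=u_k,\qquad \mathcal X=[-\vartheta\lambda_0,\lambda_0],\qquad\mathcal U=\mathcal W=[-1,1].$$
The constant control $\lambda_0-1$ is $\mathcal W$-admissible. For $\lambda>\lambda_0$, every $\lambda\mathcal W$-admissible policy has $u_k\le\lambda_0-\lambda<0$ at all times. Thus (3) fails for the zero disturbance. $\square$

## 6. Conclusion

For linear systems with symmetric convex constraints and full state information, robust feasibility already implies $H_\infty$ performance on every smaller disturbance set $(1-\varepsilon)\mathcal W$. A single static feedback meets the constraints for the whole of $\mathcal W$. Its gain is bounded by the optimal worst-case root mean square output, divided by the inradius of $\mathcal W$, times a factor that depends only on $\varepsilon$. The best such factor is asymptotic to $\frac23\varepsilon^{-1/2}$. The additive constant $20$ has not been optimized, and the exact factor for fixed $\varepsilon$ remains open. Our proof does not cover measurement feedback.
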